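\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\bet}{\mathsf{bet}}
\newcommand{\dep}{\mathsf{dep}}
\newcommand{\rep}{\mathsf{rep}}

\begin{document}

\title{Integral Control without Loss of Ergodicity for Uncertain Stochastic Reaction Networks with a Linear Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under antithetic integral control, the closed loop can be ergodic only if the set-point is attained. The same holds for every controller whose integrator is linear in the copy numbers, so that an uncertain basal production can rule out structural ergodicity. We show that this conflict between perfect adaptation and ergodicity can be avoided. We add to the antithetic motif 22 mass-action reactions that stake the accumulated error on fair bets. With a saturating actuator, the closed loop is ergodic for every set-point, all positive controller rates, and every mass-action network that has the usual linear ergodicity certificate. No controllability is assumed. The mean output converges exactly to the set-point whenever the latter lies strictly above the response to zero input and strictly below the response to full input. With the usual linear actuator and a stable, output-controllable unimolecular network, the closed loop is again always ergodic, and it adapts if and only if the set-point exceeds the basal mean. The controller uses single-copy species and reactions of order up to five, and its species are not diluted. Reactions of order up to eight give finite stationary variances at every set-point.\\

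\noindent Keywords. \emph{Stochastic reaction networks; Structural ergodicity; Perfect adaptation; Antithetic integral control; Windup}
\end{abstract}

\section{Introduction}

Many molecular species in a cell are so scarce that their dynamics has to be described by a Markov chain, called a stochastic reaction network. For such models ergodicity plays the part of global stability, and it can often be certified by a linear program \cite{GBK}. The antithetic integral controller of Briat, Gupta and Khammash \cite{BGK} relies on it. When the closed loop is ergodic, the stationary mean of the controlled species equals a set-point $\mu/\theta$ that depends on no other rate. This property is called perfect adaptation. Because rates are seldom known, Briat and Khammash \cite{BK} introduced interval, robust, sign and structural ergodicity, the last of which means ergodicity for all positive rates. They gave tests for these properties in open loop and deduced closed-loop results for unimolecular networks.

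Each of those closed-loop results requires the set-point to exceed a bound that grows with the basal production rates. Some such condition is unavoidable for that controller. If the set-point cannot be attained, the integrator winds up and the closed loop has no stationary distribution; see \cite{PDO} for a study of this failure. The antithetic loop is therefore not structurally ergodic even for gene expression with a leaky promoter. The argument applies to any controller in which a linear combination of copy numbers integrates the error (Proposition \ref{prop:nogo}). Such a linear integrator is what the characterizations in \cite{Aoki,GK} identify, under their respective hypotheses, as the source of robust perfect adaptation in stochastic networks.

Earlier remedies address different requirements. Letting the controller species decay limits windup but biases the output \cite{QDV}. The stochastic controllers of \cite{KE,Morph} reach their target in a limit of their parameters. The anti-windup circuits of \cite{FGK} are designed on deterministic models. The recent theorem that weakly reversible networks are positive recurrent for all rates \cite{CC,Peng} does not apply to antithetic loops. To our knowledge, no controller has been shown to adapt exactly while remaining ergodic at unattainable set-points.

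The objective of this paper is to construct one. With a saturating actuator, it preserves the ergodicity of every mass-action network that has a linear certificate, whatever the set-point and the controller rates. It adapts exactly when $G(0)<\mu/\theta<G(k)$, where $G$ is the static response and $k$ the largest input (Theorem \ref{th:sat}). With the actuator of \cite{BGK} and a stable, output-controllable unimolecular network, it is always ergodic and adapts exactly when $\mu/\theta>G(0)$ (Theorem \ref{th:lin}). The open-loop tests of \cite{BK} thus become closed-loop tests with no set-point condition. Moreover, the time needed to adapt after a period of saturation stays bounded as that period grows.

The controller moves surplus integrator molecules into a \emph{bank}, which holds a nonnegative value and pays it back slowly. The bank also bets this value on a fair game, at a speed that grows with the surplus. Fair bets do not change expectations, so the error is still integrated exactly in the mean. If the set-point is attainable, the bets are slow and every deposit is repaid on average. If it is not, the bets speed up and the bank is ruined in finite mean time. The value is stored as in Morris's probabilistic counter \cite{Morris}. As in von Neumann's procedure \cite{vN}, fairness comes from using the same biased coin twice, so that no rate has to be tuned.

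This is a result on what mass-action kinetics permits, and not a design ready for implementation. The controller is not bimolecular, its species are not diluted, and we obtain no convergence rate.

\noindent\textbf{Outline.} Section \ref{sec:prel} contains the background and the obstruction for linear integrators. The controller is defined in Section \ref{sec:ctrl}. Sections \ref{sec:gen} and \ref{sec:sides} establish moment estimates, from which the main results follow in Section \ref{sec:main}. Section \ref{sec:ex} gives two examples.

\noindent\textbf{Notations.} Vector inequalities are componentwise, $e_i$ is the $i$-th basis vector, $t_+=\max(t,0)$, and $\one_E$ is the indicator of $E$. We fix an integer $m\ge3$ and write $[j]=j(j-1)\cdots(j-m+1)$. The positive constants $c,C$ may change from line to line. They may depend on the network, the rates, the initial state and the exponents in use, but not on the current state or on the discount rate $\lambda$ of Section \ref{sec:gen}.

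\section{Preliminaries}\label{sec:prel}

\subsection{Stochastic reaction networks with mass-action kinetics}

The network to be controlled has species $X_1,\ldots,X_d$, state $x\in\mathbb{Z}_{\ge0}^d$ and finitely many reactions. A reaction that has $\nu_i$ molecules of $X_i$ as reactants fires at rate $\rho\prod_i x_i!/(x_i-\nu_i)!$ when $x\ge\nu$, where $\rho>0$. Its order is $\sum_i\nu_i$. As in \cite{BK}, the reactions of order zero and one contribute $b_0+Ax$ to the drift of $x$, where $b_0\ge0$ and $A$ is Metzler. The columns of $S_b$ are the stoichiometric vectors of the reactions of order at least two. The network is \emph{unimolecular} if there are none.

The actuated species is $X_1$ and the controlled species is $X_\ell$. We denote by $\mathcal{A}_u$ the generator of the network with an additional reaction $\emptyset\to X_1$ of rate $u\ge0$. A chain is \emph{ergodic} if it is non-explosive and its law converges in total variation to the same distribution $\pi$ from every initial state.

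\subsection{Ergodicity of networks with a linear certificate}

The following condition is that of \cite{GBK,BK}, with $v^TS_b=0$ relaxed to an inequality.

\begin{define}
The network is \emph{certified} if there is a $v\in\mathbb{R}^d_{>0}$ such that $v^TA<0$ and $v^TS_b\le0$. We then set $\xi=1+v^Tx$.
\end{define}

A unimolecular network is certified if and only if $A$ is Hurwitz stable.

\begin{proposition}\label{prop:open}
For a certified network, the following statements hold.
\begin{enumerate}[(a)]
\item For each integer $n\ge1$, $\mathcal{A}_u\xi^n\le-c\,\xi^n+C(1+u)\xi^{n-1}$ for all $u\ge0$.
\item The state $0$ can be reached from every state. For each constant $u$, the network is ergodic and $x_\ell$ has a finite stationary mean $G(u)$. There is a function $\chi_u$ with $|\chi_u|\le C\xi$ and $\mathcal{A}_u\chi_u=G(u)-x_\ell$.
\item If $G(u)>0$, some fixed sequence of reactions of $\mathcal{A}_u$ can be fired from every state and ends with $x_\ell\ge1$.
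\end{enumerate}
\end{proposition}
\begin{proof}
Reactions of order at least two do not increase $\xi$, and Taylor's formula for the others gives (a). Since $v^TA<0$, every species is the reactant of a first-order reaction that lowers $\xi$. The sublevel sets of $\xi$ are finite, so $0$ is reachable. Finite sets are therefore petite, and (a) with \cite[Theorem 6.1]{MT} gives ergodicity and $|\E_x[X_\ell(t)]-G(u)|\le C\xi(x)e^{-ct}$. We take $\chi_u(x)=\int_0^\infty(\E_x[X_\ell(t)]-G(u))\,dt$. For (c), the stationary law is carried by the states reachable from $0$, and a sequence that can be fired from $0$ can be fired from any state.
\end{proof}

For a unimolecular network with $A$ Hurwitz stable, let $\gamma^T=-e_\ell^TA^{-1}\ge0$. Then $G(u)=\gamma^Tb_0+\gamma_1u$, and we choose $\chi_u=\gamma^Tx$. The system $(A,e_1,e_\ell^T)$ is output-controllable if and only if $\gamma_1>0$ \cite{BGK,BK}.

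\subsection{Antithetic integral control and its obstruction}

The antithetic motif \cite{BGK} consists of the reference, measurement and annihilation reactions
\begin{equation}\label{eq:core}
\emptyset\xrightarrow{\mu}Z_1,\qquad X_\ell\xrightarrow{\theta}X_\ell+Z_2,\qquad Z_1+Z_2\xrightarrow{\eta}\emptyset .
\end{equation}
A closed loop has a \emph{linear integrator} if some linear function of the copy numbers is raised by one by the reference reaction, lowered by one by the measurement reaction, and unchanged by all other reactions. For the controller of \cite{BGK}, this function is $z_1-z_2$. We record the familiar consequence.

\begin{proposition}\label{prop:nogo}
An ergodic closed loop with a linear integrator satisfies $\pi(x_\ell)=\mu/\theta$. Suppose also that the network is unimolecular with $A$ Hurwitz stable, and that the controller affects it only by producing $X_1$. Then $\mu/\theta\ge G(0)$.
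\end{proposition}
\begin{proof}
The two reactions fire equally often during an excursion from a recurrent state. Taking expectations gives $\mu=\theta\pi(x_\ell)$. In a unimolecular network, the molecules that do not descend from the input evolve as the uncontrolled network. Hence $\pi(x_\ell)\ge G(0)$.
\end{proof}

If $G(0)>0$, large basal rates violate this inequality. Such a loop is then not structurally ergodic.

\section{The controller}\label{sec:ctrl}

\subsection{Actuators and banks}

The controller consists of \eqref{eq:core}, an actuator and two banks. The \emph{linear actuator} is the reaction $Z_1\xrightarrow{k}Z_1+X_1$ of \cite{BGK}. The \emph{saturating actuator} is a single promoter with states $P_1,P_2$ and reactions
\[
P_2+Z_1\to P_1+Z_1,\qquad P_1+Z_2\to P_2+Z_2,\qquad P_1\xrightarrow{k}P_1+X_1 .
\]

Each \emph{side} $i\in\{1,2\}$ has a bank with its own species $U,V,T,Y,N,D^+,D^-,W$ and its own rates. When a side is fixed, we write $Z=Z_i$ and mark the objects of the other side with a prime. The reactions of a bank are listed in Table \ref{tab:bank}. Their order is at most $m+2$. \emph{All rates of the controller are arbitrary positive numbers, with no relation between them.}

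\begin{table}[ht]
\centering
\caption{The reactions of one bank.}\label{tab:bank}
\small
\begin{tabular}{|r|l|l|l|}
\hline
&Reaction&Transition&Propensity\\ \hline\hline
1&$U+mZ\to T+D^++mZ$&$(U,w)\to(T^+,w)$&$\kappa_1[z]$\\
2&$V+mW\to T+D^-+(m-1)W$&$(V,w)\to(T^-,w)$&$\kappa_2[w]$\\
3&$T\to Y$&$(T^\pm,w)\to(Y^\pm,w)$&$\kappa_3$\\
4&$T+mW\to N+mW$&$(T^+,w)\to(N^+,w)$&$\kappa_4[w]$\\
&&$(T^-,w)\to(N^-,w)$&$\kappa_4[w-1]$\\
5&$Y+D^+\to V+W$&$(Y^+,w)\to(V,w+1)$&$\kappa_5$\\
6&$Y+D^-\to U$&$(Y^-,w)\to(U,w-1)$&$\kappa_6$\\
7&$N+D^++mW\to V+mW$&$(N^+,w)\to(V,w)$&$\kappa_7[w]$\\
8&$N+D^-+mW\to U+(m+1)W$&$(N^-,w)\to(U,w)$&$\kappa_8[w-1]$\\
9&$V+Z\to U$&$(V,w)\to(U,w)$&$\kappa_9z$\\
10&$U+Z'\to V$&$(U,w)\to(V,w)$&$\kappa_{10}z'$\\
11&$U+U'+mW\to V+V'+mW$&$U\to V$ in both banks&$\kappa_{11}[w]$\\ \hline
\end{tabular}
\end{table}

An empty bank consists of one $V$ and $m-1$ copies of $W$. We allow every bank state that can be reached from this one by the transitions of the table. Such a state is a pair made of a \emph{mode} and a \emph{level}. The mode is one of $U,V,T^\pm,Y^\pm,N^\pm$, where the sign tells which of $D^\pm$ is present. The level $w\ge m-1$ is the number of $W$ plus the number of $D^-$. Only reactions 5 and 6 change the level, and their propensities are bounded.

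We write $\omega$ for the closed-loop state and $L$ for the generator. The \emph{base state} $\bar\omega$ consists of $x,z_1,z_2$ and the promoter state, if there is a promoter.

\subsection{The integrator}

Reactions 3 and 4 toss a coin. With $j$ copies of $W$ present, the outcome is $Y$ with probability $1/\sigma(j)$, where
\[
\sigma(j)=1+\kappa_4[j]/\kappa_3 .
\]
An attempt to move from level $j$ to $j+1$ and an attempt to move back thus succeed with the same probability. A \emph{bet} starts an upward attempt, which is normally followed by a downward one. A \emph{deposit} skips the downward attempt, and a \emph{repayment} skips the upward one. Their rates are
\begin{gather*}
\bet=\kappa_1[z]\one_U,\qquad \dep=\kappa_9z\one_V,\\
\rep=\kappa_{10}z'\one_U+(\kappa_{11}[w]+\kappa_{11}'[w'])\one_U\one_{U'} .
\end{gather*}

\begin{lemma}\label{lem:h}
Let $\psi\ge0$ be a function of the level, and set
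\[
h_\psi(U,w)=\psi(m-1)+\sum_{j=m-1}^{w-1}\sigma(j)\psi(j+1),\qquad h_\psi(V,w)=h_\psi(U,w)-\psi(w).
\]
In the other modes, let $h_\psi$ be its expected value on the next arrival in $U$ or $V$. Then $h_\psi\ge0$ and
\begin{equation}\label{eq:h}
Lh_\psi=\psi(w)(\dep-\rep)+\Big(1-\frac1{\sigma(w)}\Big)\big(\psi(w+1)-\psi(w)\big)\bet .
\end{equation}
\end{lemma}
\begin{proof}
Nonnegativity follows from $\sigma\ge1$. By construction, reactions 3--8 contribute nothing to $Lh_\psi$. Neither does reaction 2, because
\[
h_\psi(T^-,w)=h_\psi(U,w)-\frac{\sigma(w-1)\psi(w)}{\sigma(w-1)}=h_\psi(V,w).
\]
For reaction 1, we have
\[
h_\psi(T^+,w)=h_\psi(U,w)-\psi(w)+\frac{\sigma(w)\psi(w+1)-\psi(w+1)+\psi(w)}{\sigma(w)},
\]
which gives the last term of \eqref{eq:h}. Deposits and repayments give the first.
\end{proof}

The \emph{value} $h$ of a bank is $h_\psi$ for $\psi\equiv1$. It grows like $w^{m+1}$ and satisfies $Lh=\dep-\rep$. Reaction 11 lowers the values of both banks by one, so that
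\begin{equation}\label{eq:I}
I=z_1+h_1-z_2-h_2\qquad\text{satisfies}\qquad LI=\mu-\theta x_\ell .
\end{equation}
There is no linear integrator. A linear function preserved by reactions 1, 3, 4, 5, 7 and 9 must give weight zero to $W$, equal weights to $U$ and $V$, and hence weight zero to $Z$.

\section{Results valid for all set-points}\label{sec:gen}

In this section and the next, one of the following settings is assumed.
\begin{itemize}
\item[(S)] The network is certified and the actuator is saturating.
\item[(L)] The network is unimolecular, $A$ is Hurwitz stable, $\gamma_1>0$, and the actuator is linear.
\end{itemize}
Let $y=\min(z_1,z_2)$. We put $s=\xi+y$ in setting (S) and $s=\xi+z_1$ in setting (L).

\subsection{Moments of the controlled network}

\begin{lemma}\label{lem:F}
For each integer $n\ge2$ there is a function $F_n(x,z_1,z_2)$ with
\[
cs^n\le F_n\le Cs^n,\qquad LF_n\le C-cs^n .
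\]
The last inequality remains true if any of the bank reactions are deleted.
\end{lemma}
\begin{proof}
The banks affect the base state only by removing each $Z_i$ at a rate between $0$ and $Cz_i$, and we use nothing else about them. Annihilation lowers $y$ at a rate of at least $\eta y^2$. Hence
\[
Ly^n\le C(1+y)s^{n-1}-\eta y^{n+1}.
\]
By Young's inequality, any term $C(1+y)s^{n-1}$ is at most $\frac\eta2y^{n+1}+C's^{n-1/n}$. In setting (S), Proposition \ref{prop:open}(a) now shows that $F_n=\xi^n+y^n$ works.

In setting (L), we have $L\xi^n\le-c_0\xi^n+C_0z_1\xi^{n-1}+Cs^{n-1}$. Let $K=2C_0/c_0$. Choose $\varepsilon\in(0,\theta]$ with $\varepsilon\gamma^Tx\le\xi/(4K)$, and set $\Pi=z_1-z_2-\varepsilon\gamma^Tx$. Annihilation preserves $\Pi$, and the removal of a $Z_1$ lowers it. The removal of a $Z_2$ changes $\Pi_+$ only when $z_2=y$. The other reactions that change $\Pi$ have total rate at most $Cs$ and give it a drift of at most $\mu-\varepsilon\gamma_1kz_1$. Therefore
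\[
L\Pi_+^n\le-c_1z_1\Pi_+^{n-1}+C(1+y)s^{n-1}.
\]
For $\Lambda>0$, the function $F_n=\xi^n+y^n+\Lambda\Pi_+^n$ is comparable to $s^n$, and
\[
LF_n\le-c_0\xi^n+C_0z_1\xi^{n-1}-\Lambda c_1z_1\Pi_+^{n-1}-\tfrac\eta2y^{n+1}+Cs^{n-1/n}.
\]
If $\xi\ge Kz_1$, the first two terms add up to at most $-cs^n$. If $\xi<Kz_1$ and $y\le z_1/2$, then $\Pi\ge z_1/4$, and the first three do so once $\Lambda$ is large. In the remaining case $y\ge cs$, and the fourth term dominates for large $s$.
\end{proof}

\subsection{Discounted averages}

The sum $H=z_1+z_2+w_1+w_2$ increases by unit steps, at a rate of at most $Cs$. For every $n\ge2$ and $\varepsilon>0$, Young's inequality and Lemma \ref{lem:F} give $L(H^n+C'F_n)\le\varepsilon H^n+C$ for a suitable $C'$. It follows that the closed loop is non-explosive and that its moments grow more slowly than any exponential. Lemma \ref{lem:F} also gives
\begin{equation}\label{eq:s}
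\sup_{t\ge0}\E[s(\omega_t)^n]\le C\,s(\omega_0)^n ,
\end{equation}
with $C$ independent of $\omega_0$.

Fix the initial state $\omega_0$. For $0<\lambda\le1$, define
\[
\av f=\lambda\int_0^\infty e^{-\lambda t}\,\E[f(\omega_t)]\,dt .
\]
If $f$ is polynomially bounded, this average is finite, and Dynkin's formula gives $\av{Lf}=\lambda(\av f-f(\omega_0))$. In particular,
\begin{equation}\label{eq:test}
-f(\omega_0)\le\av{Lf}\le\av f\qquad\text{when }f\ge0 .
\end{equation}
To \emph{test} $f$ means to use the left inequality. Our aim is to bound moments uniformly in $\lambda$. We already know that $\av{s^n}\le C$ for all $n$.

Suppose that a reaction outside the banks leads from the base state $\bar\omega_1$ to the base state $\bar\omega_2$. Then, for either bank and every $j$,
\begin{equation}\label{eq:step}
\av{\one_{\bar\omega_1}\one_{w=j}}\le C(\xi+z_1+z_2)^{n_0}\av{\one_{\bar\omega_2}\one_{w=j}} .
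\end{equation}
Here the factor is evaluated at $\bar\omega_1$, and $n_0\ge2$ bounds the orders of the reactions of the controlled network. To see this, apply the right inequality of \eqref{eq:test} to $\one_{\bar\omega_2}\one_{w=j}$. The given reaction has rate at least $c$, and the factor bounds the total rate at which $(\bar\omega,w)$ changes.

\subsection{Fluxes through a bank}

Fix a side and a real $a\ge0$. For a set $E$ of bank states, let $\mathsf{in}_E$ and $\mathsf{out}_E$ be the rates of entering and leaving $E$. Testing $(1+z)^a\one_E$ gives the balance inequality
\begin{equation}\label{eq:bal}
\av{(1+z)^a\,\mathsf{out}_E}\le\av{(1+z)^a\,\mathsf{in}_E}+\epsilon(E),
\end{equation}
where $\epsilon(E)=Ca\av{s(1+z)^{a-1}\one_E}+C\one_E(\omega_0)$. For a mode $B$, write $n_j(B)=\av{(1+z)^a\one_B\one_{w=j}}$, and let $\epsilon_j=\epsilon(\{w=j\})$. Applying \eqref{eq:bal} to single states gives, uniformly in $j$,
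\begin{equation}\label{eq:modes}
n_j(Y^\pm)+n_j(N^\pm)\le C\big(n_j(T^\pm)+\epsilon_j\big),\qquad n_j(T^-)\le C\big(n_j(V)+\epsilon_j\big).
\end{equation}

Let $Q$ be the event that the bank is in mode $U$ and the other bank is not in mode $U'$. On $Q$, neither bank can remove $Z$.

\begin{lemma}\label{lem:flux}
The following estimates hold.
\begin{enumerate}[(a)]
\item $\av{\dep+\rep}\le C$, and $\av{(1+z)^mw^p\one_U}\le C$ for $p<-1$.
\item $\av{w^{p+m}\one_{U^c}}\le C+C\av{w^p(\bet+\rep)}$ for every real $p$.
\item $\av{w^p\one_{Q^c}}\le C$ for $p<m-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We take $a=0$. Testing $z$ bounds $\av\dep$, and testing $h$ then bounds $\av\rep$. For $j\ge m$, test $h_\psi$ with $\psi=\one_{w\le j}$. Since $h_\psi\le h$, identity \eqref{eq:h} gives
\[
(1-1/\sigma(m))\av{\bet\,\one_{w=j}}\le\av\dep+h(\omega_0).
\]
For $j=m-1$, a bound follows from \eqref{eq:bal} with $E=\{(U,m-1)\}$. Summing against $j^p$ proves (a).

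For large $j$ we have $\epsilon_j=0$, and \eqref{eq:bal} for the states $(T^+,j)$ and $(V,j)$ gives
\begin{align*}
j^mn_j(T^+)&\le C\av{\bet\,\one_{w=j}},\\
j^mn_j(V)&\le C\big(\av{\rep\,\one_{w=j}}+j^mn_j(N^+)+n_{j-1}(Y^+)\big).
\end{align*}
With \eqref{eq:modes}, this yields $j^m\av{\one_{U^c}\one_{w=j}}\le C\av{(\bet+\rep)\one_{j-1\le w\le j}}$, and (b) follows. Finally, (c) follows from (a), (b) and $\kappa_{11}[w]\one_U\one_{U'}\le\rep$.
\end{proof}

\begin{lemma}\label{lem:z}
For every $a>0$, we have $\av{(1+z)^a}\le C+C\av{(1+z)^a\one_U}$.
\end{lemma}
\begin{proof}
Let $\mathcal Z=\av{(1+z)^a}\ge1$. Call a quantity \emph{negligible} if, for every $\varepsilon>0$, it is at most $\varepsilon\mathcal Z+C_\varepsilon$ uniformly in $\lambda$. By Young's inequality, $\av{s^3(1+z)^{a-1}}$ and $\sum_j\epsilon_j$ are negligible. It suffices to show that every mode other than $U$ makes a negligible contribution to $\mathcal Z$.

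We have $L((1+z)^aF_2)\le(1+z)^a(C-cs^2)+Cs^3(1+z)^{a-1}$, so $\av{s^2(1+z)^a}\le C\mathcal Z$. Testing $(1+z)^{a+1}$ then gives
\begin{equation}\label{eq:depz}
\av{(1+z)^a\dep}\le C\mathcal Z .
\end{equation}
Since $\dep=\kappa_9z\one_V$, the contribution of mode $V$ is negligible. By \eqref{eq:modes}, so are those of $T^-,Y^-,N^-$, and it remains to treat $T^+$.

Inequality \eqref{eq:bal} for $E=\{(U,j),(T^+,j)\}$ gives
\[
n_j(T^+)\le Cj^{-m}\av{(1+z)^a\dep\,\one_{w=j}}+C\big(n_j(N^-)+n_{j+1}(Y^-)+\epsilon_j\big).
\]
By \eqref{eq:depz}, the sum over $j>J$ is at most $CJ^{-m}\mathcal Z$ plus a negligible quantity. Next, take $E=\{w\le j\}\setminus\{(Y^+,j)\}$. This set is entered only from $(Y^-,j+1)$, and it is left from $(T^+,j)$ at rate $\kappa_3$. Hence $n_j(T^+)$ is negligible for each fixed $j$. As $J$ is arbitrary, the result follows.
\end{proof}

\section{Results for unwinding and winding sides}\label{sec:sides}

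\subsection{Preliminaries}

Fix a side and let $\Delta=z-z'$, so that $z=y+\Delta_+$. Define
\[
\begin{array}{lll}
\text{side 1, setting (S):}&M=\Delta-\theta\chi_k(x),&\delta=\mu-\theta G(k),\\
\text{side 2:}&M=\Delta+\theta\chi_0(x),&\delta=\theta G(0)-\mu .
\end{array}
\]
The side is \emph{unwinding} if $\delta<0$ and \emph{winding} if $\delta\ge0$. In setting (L), side 1 is declared unwinding.

In setting (S), let $o=0$ if the promoter is in the state $P_i$ of the fixed side, and $o=1$ otherwise. The variable $o$ jumps to $0$ at a rate proportional to $z$, and to $1$ at a rate proportional to $z'$. In setting (L), let $o=0$.

Let $L^\circ$ be the generator without the two bank reactions that remove $Z$. By Proposition \ref{prop:open}(b),
\begin{equation}\label{eq:M}
\delta-Co\xi\le L^\circ M\le\delta+Cz'+Co\xi .
\end{equation}
The term $o\xi$ accounts for the promoter being in the opposite state. The term $z'$ accounts for the removal of $Z'$ by the banks and, in setting (L), for the actuation. Both of these raise $M$.

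Since $|M-\Delta|\le C\xi$, we also have
\begin{equation}\label{eq:facts}
M>-1\ \text{or}\ \Delta\ge0\ \Longrightarrow\ z'\le Cs,\qquad\quad \Delta\le Cs\ \Longrightarrow\ 1+z\le C's .
\end{equation}
In particular, the reactions of $L^\circ$ that change $M_+$ have total rate at most $Cs^{n_0}$, and they change it by at most $Cs$.

\subsection{Moments of an unwinding side}

\begin{proposition}\label{prop:unw}
On an unwinding side, $\av{z^n+w^n}\le C$ for every $n$.
\end{proposition}
\begin{proof}
We begin with $z$. For side 1 in setting (L), we have $z\le s$ and there is nothing to prove. Otherwise let $n\ge2$ and $R=(1+\Delta_+)^{n-1}s^{n_1}$, with $n_1$ large. Removing a $Z$ increases neither of the two functions below. Taylor's formula, \eqref{eq:M} and \eqref{eq:facts} give
\begin{align*}
LM_+^{n+1}&\le(n+1)\delta\,\Delta_+^n+C\Delta_+^n(y+o\xi)+CR,\\
L\big(\Delta_+^{n-1}(y+o\xi)\big)&\le-c\,\Delta_+^n(y+o\xi)+CR .
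\end{align*}
The negative term in the second line comes from annihilation and from the jump of $o$ to $0$. Testing both functions gives $\av{\Delta_+^n}\le C+C\av R$. Young's inequality then bounds $\av{\Delta_+^n}$, and hence $\av{z^n}$.

We turn to $w$. Testing $h_\psi$ with $\psi=w^n$ gives
\[
\av{w^n\rep}\le C+\av{w^n\dep}+C\av{w^{n-1}\bet}.
\]
We have $w^n\dep\le C(w^{n+1}\one_{U^c}+z^{n+1})$, and Lemma \ref{lem:flux}(b) gives
\[
\av{w^{n+1}\one_{U^c}}\le C+C\av{w^{n-1}(\bet+\rep)}.
\]
Because $\av\rep\le C$, the term $\av{w^{n-1}\rep}$ can be absorbed in $\av{w^n\rep}$. As $\one_{z'\ge1}\le C\,\rep+\one_{U^c}$, we obtain
\begin{equation}\label{eq:wz}
\av{w^n\one_{z'\ge1}}\le C+C\av{w^{n-1}z^m}.
\end{equation}

From a base state with $z'=0$, one of at most two fixed sequences of reactions produces a $Z'$. For side 2, it is the reference reaction. For side 1, we fire the reference reaction, switch the promoter on if necessary, produce $X_\ell$ by Proposition \ref{prop:open}(c), and fire the measurement reaction. This is possible because $G(k)>0$ when side 1 is unwinding.

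Applying \eqref{eq:step} along these sequences gives $\av{w^n/P}\le C\av{w^n\one_{z'\ge1}}$, where $P$ is a fixed power of $s+z$. In \eqref{eq:wz}, we use
\[
w^{n-1}z^m\le\varepsilon w^n/P+C_\varepsilon P^{n-1}z^{mn}
\]
to conclude that $\av{w^n/P}\le C$. Since $w^{n/2}\le w^n/P+P$ and $n$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Moments of a winding side}

The idea is that, while $w$ is large, almost nothing holds $z$ down. It then reaches $w^\beta$ within a time of order $w^{2\beta}$, where $\beta$ is defined below. Betting becomes fast, and this is rare by Lemma \ref{lem:flux}(a). We first construct a function of Lamperti type \cite{Lamperti} that measures the growth of $z$, including in the critical case $\delta=0$.

\begin{lemma}\label{lem:Phi}
On a winding side, there is a function $\Phi$ of the base state such that
\begin{equation}\label{eq:Phi}
M_+^2-Cs^4\le\Phi\le\min(M_+^2,\,2z^2)\qquad\text{and}\qquad L^\circ\Phi_+\ge\tfrac\mu2\one_{\Phi>0}.
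\end{equation}
\end{lemma}
\begin{proof}
Let $\varrho=s^3/(1+z)$. The function $t_+^2$ is convex and the reference reaction changes $M$ by $\pm1$. Hence
\[
L^\circ M_+^2\ge2M_+L^\circ M+\mu\one_{M\ge1}\ge\mu-C\Delta_+o\xi-C\varrho .
\]
The second inequality uses \eqref{eq:M}, $\delta\ge0$, and the bounds $\one_{M<1}\le C\varrho$ and $o\xi^2\le\Delta_+o\xi+C\varrho$, which follow from \eqref{eq:facts}.

Put $g_1=o\xi\one_{\Delta>0}$ and $g_2=y\xi/(1+z)$. The jumps of $o$ contribute at most $-c\Delta_+o\xi+Cy\xi$ to $L^\circ g_1$. The other reactions contribute at most $Co+Cs^2\one_{\Delta=0}$. Treating bounded and large $\Delta$ separately, we get
\[
L^\circ g_1\le-c\,\Delta_+o\xi+Cy\xi+C\varrho .
\]
When $y\ge1$, annihilation contributes $-\eta z'\xi\,(1-y/(1+z))$ to $L^\circ g_2$. The other reactions contribute at most $C\varrho$. Since $z'\ge y$,
\[
L^\circ g_2\le-\eta y\xi+C\varrho .
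\]
We can therefore choose $\Lambda_1$ and then $\Lambda_2$ so that $\Phi=M_+^2-\Lambda_1g_1-\Lambda_2g_2-\varepsilon F_4-\Lambda_3$ satisfies
\[
L^\circ\Phi\ge\mu-\frac{Cs^3}{1+z}+\varepsilon(cs^4-C).
\]
For a small $\varepsilon>0$, the right side is at least $\mu/2$ whenever $z$ exceeds some $z_*$. As $M_+^2\le2z^2+Cs^2$, a large $\Lambda_3>0$ gives $\Phi\le2z^2-2z_*^2$. Then $\Phi>0$ forces $z>z_*$, and we conclude by $L^\circ\Phi_+\ge\one_{\Phi>0}L^\circ\Phi$.
\end{proof}

Define
\[
\beta=\frac m{m+2},\qquad a_m=\frac{m^2-2m-2}{m+2}.
\]
Then $a_m>0$, $a_m+3\beta=m-1$ and $a_m+\beta=\beta m-1$.

\begin{proposition}\label{prop:wind}
On a winding side, $\av{z^a+w^a}\le C$ for every $0<a<a_m$.
\end{proposition}
\begin{proof}
\emph{Step 1: the region $\Phi>0$.} We test $f=w^a(w^{2\beta}-\Phi_+)_+$. Reactions 5 and 6 of the bank contribute at most $Cw^{a+2\beta}\one_{U^c}$ to $Lf$.

Any other reaction can increase $f$ only if $\Phi>0$ before it and $\Phi<w^{2\beta}$ after it. By \eqref{eq:facts} and \eqref{eq:Phi}, it then starts from a state where
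\begin{equation}\label{eq:region}
z'\le Cs\qquad\text{and}\qquad1+z\le Cw^\beta s^2 .
\end{equation}
The banks remove $Z$ at a rate of at most $Cz\one_{Q^c}$. These reactions therefore contribute at most $Cs^2w^{a+3\beta}\one_{Q^c}$.

It remains to consider $L^\circ$ at a fixed level $w$. Suppose first that $2(1+z)^2\le w^{2\beta}$. Then $\Phi\le w^{2\beta}$ before and after every reaction, so the contribution is $-w^aL^\circ\Phi_+\le-\frac\mu2w^a\one_{\Phi>0}$.

Otherwise $1+z>w^\beta/2$, and we bound the increases of $f$ directly on the region \eqref{eq:region}. Annihilation and the promoter switches have total rate at most $C(1+z)s$. They preserve $M$, and so change $\Phi$ by at most $Cs^4$. The other reactions of $L^\circ$ that change the base state have total rate at most $Cs^{n_0}$, and they change $\Phi$ by at most $C(1+z)s^4$. The contribution is thus at most $Cw^{a+\beta}s^{n_0+6}$. Altogether,
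\[
Lf\le-\tfrac\mu2w^a\one_{\Phi>0}+Cs^{n_0+6}\Big(w^{a+3\beta}\one_{Q^c}+w^{a+\beta}\one_U\one_{1+z>w^\beta/2}\Big).
\]

By Young's inequality and \eqref{eq:s}, the power of $s$ can be dropped at the cost of an arbitrarily small increase in the exponents of $w$. The first error term has a bounded average by Lemma \ref{lem:flux}(c), because $a+3\beta<m-1$. For the second, we use $\one_{1+z>w^\beta/2}\le2^m(1+z)^mw^{-\beta m}$, the inequality $a+\beta-\beta m<-1$, and Lemma \ref{lem:flux}(a). Hence
\begin{equation}\label{eq:step1}
\av{w^a\one_{\Phi>0}}\le C .
\end{equation}

\emph{Step 2: large values of $s$ and $z'$.} Let $\mathcal W=\av{w^a}\ge1$. We have $L(w^aF_2)\le w^a(C-cs^2)+Cw^{a-1}s^2$. Testing and using Young's inequality, we get $\av{w^as^2}\le C\mathcal W$.

For an integer $K\ge1$, we now test
\[
g=w^a\Big(\log\frac{\min(z',w^m)}K\Big)_+ ,
\]
taken to be zero when $z'=0$. The production of $Z'$ contributes at most $Csw^a/K$ to $Lg$. Changes of level contribute at most $Cw^a(\log w)\one_{U^c}$, whose average is bounded by Lemma \ref{lem:flux}(c). Reaction 10 contributes at most $-\kappa_{10}w^a\one_U\one_{K<z'\le w^m}$, and no other reaction increases $g$. Moreover, $w^a\one_U\one_{z'>w^m}\le C\,\rep$ and $\av{w^a\one_{U^c}}\le C$. Therefore $\av{w^a\one_{z'>K}}\le C\mathcal W/K+C$, with $C$ independent of $K$. Fixing a large $K$, we obtain
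\begin{equation}\label{eq:step2}
\mathcal W\le C+2\av{w^a\one_{s\le K}\one_{z'\le K}} .
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:Phi}, $\Phi\to\infty$ when $z\to\infty$ with $x$ and $z'$ bounded. So only finitely many base states satisfy $s\le K$, $z'\le K$ and $\Phi\le0$. From each of them, the region $\Phi>0$ is reached by producing enough copies of $Z$. For side 1 we use the reference reaction. For side 2 we have $G(0)\ge\mu/\theta>0$, so we can use Proposition \ref{prop:open}(c) followed by the measurement reaction. Combining \eqref{eq:step}, \eqref{eq:step1} and \eqref{eq:step2} gives $\mathcal W\le C$.

Finally, $(1+z)^a\le w^a+(1+z)^mw^{a-m}$ and $a-m<-1$. Lemma \ref{lem:flux}(a) bounds $\av{(1+z)^a\one_U}$, and Lemma \ref{lem:z} then bounds $\av{z^a}$.
\end{proof}

\section{Structural results}\label{sec:main}

\subsection{A preliminary result}

The next lemma makes an irreducibility assumption unnecessary.

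\begin{lemma}\label{lem:reach}
In both settings, a state $\omega_*$ with $z_1=m$ can be reached from every state.
\end{lemma}
\begin{proof}
The reference reaction supplies as many $Z_1$ as needed. Annihilate every $Z_2$, bring $x$ to $0$, switch the promoter (if any) to $P_1$, and let both banks finish any attempt in progress. Bank 2 is brought to $(V,m-1)$ by alternating reaction 10 with the sequence 2, 3, 6.

Bank 1 is put in mode $U$ by reaction 9. When $z_1\ge m$ and $w\ge m$, the sequence 1, 4, 7, 2, 3, 6 leads from $(U,w)$ to $(U,w-1)$. This brings the bank to $(U,m-1)$. From there, the sequence 1, 3, 5, 9 leads to $(U,m)$ and consumes one $Z_1$. Alternating the two sequences lowers $z_1$ to $m$ and leaves the bank at $(U,m-1)$.
\end{proof}

\subsection{Integral control of certified networks}

\begin{theorem}\label{th:sat}
Consider a certified mass-action network of any order, connected to the controller with the saturating actuator. Let $m\ge3$ and let all the controller rates be arbitrary positive numbers. Then the following statements hold.
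\begin{enumerate}[(a)]
\item The closed loop is ergodic, and all the moments of $X(t)$ are bounded and converge.
\item Every controller species has finite stationary moments of all orders $0<a<a_m$.
\item If $G(0)<\mu/\theta<G(k)$, then all stationary moments are finite and $\E[X_\ell(t)]\to\mu/\theta$ from every initial state.
\end{enumerate}
\end{theorem}
\begin{proof}
Each side is unwinding or winding. By \eqref{eq:s} and Propositions \ref{prop:unw} and \ref{prop:wind}, the probability measures $\av\cdot$, $0<\lambda\le1$, are tight for every initial state.

By Lemma \ref{lem:reach}, there is only one closed communicating class. For a non-explosive chain, the probability of a state $\omega$ at time $t$ converges as $t\to\infty$. The limit is zero unless $\omega$ is positive recurrent, in which case it is the stationary probability of $\omega$ times the probability of entering its class. This is also the limit of $\av{\one_\omega}$ as $\lambda\to0$. By tightness, these limits sum to one. The closed class is therefore positive recurrent and is entered almost surely, which proves ergodicity.

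The rest of (a) follows from \eqref{eq:s}, and (b) follows from Fatou's lemma. Under the assumption of (c), both sides are unwinding, so all discounted moments are bounded. By \eqref{eq:I},
\[
\mu-\theta\av{x_\ell}=\lambda\big(\av I-I(\omega_0)\big)\to0\qquad\text{as }\lambda\to0 .
\]
Since $\E[X_\ell(t)]$ converges by (a), its limit is $\mu/\theta$.
\end{proof}

We have $a_3=1/5$, $a_6=11/4$ and $a_m>m-4$. Thus $m=6$ gives finite stationary variances at every set-point, and a larger $m$ gives any prescribed number of moments. For a unimolecular network, no controller with input rate in $[0,k]$ can produce a stationary mean outside $[G(0),G(k)]$. The range in (c) is then optimal up to its endpoints.

\subsection{Integral control of unimolecular networks}

\begin{theorem}\label{th:lin}
Consider a unimolecular network such that $A$ is Hurwitz stable and $(A,e_1,e_\ell^T)$ is output-controllable, connected to the controller with the linear actuator. For $m\ge3$ and all positive controller rates, statements (a) and (b) of Theorem \ref{th:sat} hold. Moreover, $\E[X_\ell(t)]\to\mu/\theta$ if and only if
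\[
\mu/\theta>-e_\ell^TA^{-1}b_0 .
\]
In that case all stationary moments are finite.
\end{theorem}
\begin{proof}
The proof of Theorem \ref{th:sat} applies in setting (L), where side 1 is always unwinding. It gives everything except the necessity of the inequality. For that, the stationary equation for the mean of $x$ gives
\begin{equation}\label{eq:mean}
\pi(x_\ell)=G(0)+\gamma_1k\,\pi(z_1),
\end{equation}
and $\pi(z_1)\ge m\,\pi(\omega_*)>0$.
\end{proof}

\subsection{Uncertain networks}

\begin{corollary}\label{cor:family}
Consider any family of unimolecular networks that are irreducible on $\mathbb{Z}_{\ge0}^d$, and use the saturating actuator. The following statements are equivalent.
\begin{enumerate}[(a)]
\item Every network of the family is ergodic.
\item Every closed loop is ergodic, for all set-points and all positive controller rates.
\end{enumerate}
\end{corollary}
\begin{proof}
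An ergodic network of this kind has a Hurwitz stable matrix $A$ \cite[Section 2.4]{BK}, so Theorem \ref{th:sat} shows that (a) implies (b). Conversely, the controlled network dominates the uncontrolled one, as in Proposition \ref{prop:nogo}. Under (b), the uncontrolled network is therefore tight, and it is ergodic by irreducibility.
\end{proof}

In particular, the interval, robust, sign and structural ergodicity of \cite{BK} each pass unchanged from such an open loop to the closed loop. For example, for unimolecular networks with $A\le A^+$, feasibility of the linear program
\[
\text{Find }v\in\mathbb{R}^d_{>0}\quad\text{s.t.}\quad v^TA^+<0
\]
certifies every closed loop, with no knowledge of $b_0$ or $\mu/\theta$.

Ergodicity at unattainable set-points also has a consequence for transients.

\begin{corollary}\label{cor:recovery}
In setting (S) or (L), fix the initial state. Let the rates take one set of values up to time $\tau$ and another afterwards, both allowed by the setting. Assume that the second set satisfies the set-point condition of Theorem \ref{th:sat}(c) or Theorem \ref{th:lin}, respectively. Then, with $\mu/\theta$ denoting the second set-point,
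\[
\lim_{t\to\infty}\ \sup_{\tau\ge0}\big|\E[X_\ell(\tau+t)]-\mu/\theta\big|=0 .
\]
\end{corollary}
\begin{proof}
The first closed loop is ergodic, so the laws of $\omega_\tau$, $\tau\ge0$, are tight. The second closed loop converges in total variation uniformly over a tight family of initial laws. By \eqref{eq:s}, the second moment of $X_\ell(\tau+t)$ is bounded in $\tau$ and $t$, so the means converge uniformly as well.
\end{proof}

\begin{remark}
Two improvements are impossible for this controller. First, when $\pi(x_\ell)\ne\mu/\theta$, some stationary moment is infinite. Otherwise we would have $\pi(LI)=0$, contradicting \eqref{eq:I}. Second, the recurrence is not uniform in the rates. If $G(0)>0$ and $\mu/\theta$ decreases to $G(0)$ in Theorem \ref{th:lin}, then \eqref{eq:mean} gives $\pi(\omega_*)\to0$, although $\pi(\omega_*)>0$ at $\mu/\theta=G(0)$. We do not know whether the theorems have an analogue with a bimolecular controller.
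\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Gene expression with a leaky promoter}

Consider
\[
\emptyset\xrightarrow{\rho_0}X_1,\qquad X_1\xrightarrow{\rho_1}X_1+X_2,\qquad X_1\xrightarrow{\rho_2}\emptyset,\qquad X_2\xrightarrow{\rho_3}\emptyset
\]
with $\ell=2$. For all positive rates, $A$ is Hurwitz stable, the system is output-controllable, and $G(0)=\rho_0\rho_1/(\rho_2\rho_3)$. By Proposition \ref{prop:nogo}, the antithetic loop of \cite{BGK} is not ergodic when $G(0)>\mu/\theta$. Once the banks are added, Theorem \ref{th:lin} shows that the loop is ergodic for all positive values of all its rates. The mean protein count converges to $\mu/\theta$ exactly when $G(0)<\mu/\theta$.

\subsection{A dimerization network with a saturating actuator}

Consider
\[
\emptyset\xrightarrow{\rho_0}X_1,\qquad 2X_1\xrightarrow{\rho_1}X_2,\qquad X_1\xrightarrow{\rho_2}\emptyset,\qquad X_2\xrightarrow{\rho_3}\emptyset
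\]
with $\ell=2$. The vector $v=(1,2)^T$ is a certificate for all rates, so the closed loop is structurally ergodic by Theorem \ref{th:sat}. Let $\bar x_1$ be the stationary mean of $X_1$ under a constant input $u$. The stationary moment equations and Jensen's inequality give
\[
\rho_0+u=\rho_2\bar x_1+2\rho_3G(u),\qquad \rho_3G(u)\ge\rho_1(\bar x_1^2-\bar x_1).
\]
Hence $G(0)<\rho_0/(2\rho_3)$ and $G(k)\to\infty$ as $k\to\infty$. Every set-point of at least $\rho_0/(2\rho_3)$ is thus tracked exactly once $k$ is large enough. If the promoter is too weak or the basal production too strong, tracking can fail, but the closed loop remains ergodic.

\end{document}
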